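# THE COST OF NESTED PULSE TIME SETS IN HORMONE DECONVOLUTION: A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pituitary hormones are released in bursts whose onset times must be inferred from blood concentrations. Chattopadhyay, Keenan and Veldhuis make this inference tractable by searching a single nested collection of pulse time sets. We determine how good such a collection can be in the worst case, however it is constructed. We use their waveform and elimination function, with the parameters fixed, and fit nonnegative pulse masses to a continuously observed record by least squares. The collection must contain, for each $k$ up to a prescribed bound, a set whose residual is within a constant factor of the best $k$-pulse residual. The number of pulses required is governed by the exponent $\nu$ with which concentration rises at an onset. If $\nu\ge 1/2$, then for every $\varepsilon>0$ and every constant factor there is a noise-free record on which each nested collection needs more than $(2-\varepsilon)k$ pulses for some $k$. Conversely, $(2+\varepsilon)k$ pulses always suffice, and $(1+\varepsilon)k$ suffice if $\nu<1/2$, with a factor depending only on $\varepsilon$ and the model. No separation of the pulses is assumed. These constructions use optimal fits as input. Backward elimination from an $n$-point grid needs no such input, and attains the same counts with a residual within a power of $\log n$ of that of the best $k$ grid times.

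2020 *Mathematics Subject Classification.* Primary 41A46; Secondary 62P10, 68W25.

*Key words and phrases.* Pulse detection, nested models, nonnegative deconvolution, backward elimination.

## 1. Introduction.

The number and timing of pituitary bursts carry information about hypothalamic activity. Both must be recovered from a concentration record in which successive bursts overlap. An analysis that does not know the number of bursts has to compare pulse time sets of many sizes, and there are too many sets to visit them all.

Chattopadhyay, Keenan and Veldhuis [1] (see also [8]) address this in two stages. A nonlinear diffusion first reduces the record to a nested collection $\mathbb T$ of putative pulse time sets. A Markov chain then moves through $\mathbb T$ while updating the secretory and kinetic parameters. They prove that the chain converges to the posterior distribution supported on this collection. The quality of the answer therefore depends on which sets the first stage has kept.

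We ask how far the first stage could be improved. Suppose that the waveform and elimination rates are known and fixed, that the record is observed continuously, and that sets are compared by their nonnegative least squares residuals. With unlimited computation, can one nested collection provide a nearly best fit for every number of pulses?

Let one burst raise the concentration like $t^\nu$ just after its onset. For $\nu\ge1/2$ the answer is no. However large a constant factor is tolerated in the residual, some record forces every nested collection to use almost $2k$ pulses in place of $k$, for some $k$ (Theorem 4.6). The factor two is exact: with a constant loss in the residual, $(2+\varepsilon)k$ pulses suffice for all $k$ at once. For $\nu<1/2$, $(1+\varepsilon)k$ suffice (Theorem 4.9).

Section 2 explains the exponent. Section 3 gives the model and discusses earlier work, and Section 4 proves the bounds. Section 5 treats penalized selection, sampled records and an automatic procedure.

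## 2. Physiological meaning of the onset exponent.

For the waveform used in [1], the secretion rate at time $t$ after an onset is of order $t^{\nu-1}$. Elimination has had little time to act, so concentration rises like $t^\nu$. A burst whose secretion rate starts at zero and climbs to a peak has $\nu>1$. Such bursts fall in the range where the factor is two.

The following picture motivates the proofs. Two equal bursts a short time $2d$ apart look like one burst at their midpoint. When $\nu>1/2$, the $L^2$ error of this replacement is $o(d)$, whereas a single burst at either true onset gives an error of order $d$. A nested collection must keep both onsets when one would do, or else keep the midpoint after it has become useless. Repeating this choice over many time scales produces the factor two.

When $\nu<1/2$, both errors have order $d^{\nu+1/2}$, and the midpoint has no comparable advantage. The same exponent separates regular from singular estimation of a signal's location in white noise [6].

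## 3. Concentration model and nested pulse time sets.

3.1. *The fit for a given pulse time set.* Pulse times lie in $[0,1]$, and the record is a real function $Y\in L^2(0,L)$, where $L>1$. The contributions of basal secretion and of the initial concentration are taken as known and subtracted. As in [1], the waveform and elimination function are
$$
\psi(t)=\frac{\beta_3\,t^{\beta_1\beta_3-1}e^{-(t/\beta_2)^{\beta_3}}}{\Gamma(\beta_1)\beta_2^{\beta_1\beta_3}},
\qquad
\mathcal E(t)=a^{(1)}e^{-\alpha_1t}+a^{(2)}e^{-\alpha_2t}
$$
for $t>0$, and zero otherwise. The $\alpha_i$ and $\beta_i$ are positive, and the $a^{(i)}$ are nonnegative with sum one. The response to a unit burst is $K=\psi*\mathcal E$. It is continuous, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
$$
\nu=\beta_1\beta_3,\qquad
\kappa=\begin{cases}1,&\nu<1/2,\\ 2,&\nu\ge1/2.\end{cases}
$$

Pulses of masses $M_j$ at times $T_j$ form a measure $\mu=\sum M_j\delta_{T_j}$, with concentration $K*\mu$. Write $\|\cdot\|$ for the norm of $L^2(0,L)$. For finite $\mathcal T\subset[0,1]$, let
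$$
R(\mathcal T)=\min\{\|Y-K*\mu\|^2:\ \mu\ge0,\ \operatorname{supp}\mu\subset\mathcal T\},
\qquad
R_k=\min_{|\mathcal T|\le k}R(\mathcal T).
$$
Since $K$ is bounded below on $[(L-1)/2,L]$, a bound on the residual bounds the total mass. The minima therefore exist by compactness. Note that we optimize over the masses, whereas [1] models them with Gaussian random effects.

3.2. *Nested collections and their overhead.* A *nested collection* is a finite family of finite subsets of $[0,1]$ that is totally ordered by inclusion. It may depend on the record and the parameters in any way.

DEFINITION 3.1. A number $c$ is *attainable* if there is $M<\infty$ with the following property. For every record $Y$ and every $n$, some nested collection contains, for each $1\le k\le n$, a set $\mathcal T$ with
$$
|\mathcal T|\le ck,\qquad R(\mathcal T)\le MR_k .
$$
The *overhead* is the infimum of the attainable numbers.

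The closest results come from incremental clustering. For metric $k$-medians, Mettu and Plaxton [11] obtain nested solutions with a constant loss in cost and no extra centers. Chrobak, Kenyon, Noga and Young [2] show that, if no loss in cost is allowed, the optimal factor in the number of centers is $4$, or $e$ in expectation with randomization. Their upper bound takes unions of optimal sets of geometrically increasing sizes. It applies to any monotone cost, and shows that our overhead is at most $4$. We know of no better previous upper bound for this problem, nor of a lower bound exceeding $1$. Like the lower bounds in [2] and in Kozma [9], our example plays many sizes against one another.

Duval and Peyré [4] found a different doubling: under a nondegeneracy condition, $\ell^1$ deconvolution on a fine grid replaces each spike by two neighbors. That result concerns one estimator at low noise, while ours concerns all nested collections. The error caused by removing a spline knot is studied in [10] and [5]. Our upper bound requires comparing such a deletion error with the best $k$-pulse fit, uniformly over all configurations of the pulses.

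We borrow two further ideas. Testing a positive measure against functions with double zeros is classical in moment theory [7]. Bounding the cheapest deletion by an average, and then summing a harmonic series, follows the analysis of reverse greedy medians in [3].

## 4. Justification of the bounds.

Throughout,
$$
s=\nu+1,\qquad p=\nu+\tfrac12,\qquad h=\lfloor p\rfloor,\qquad \ell(x)=1+\log x\quad(x\ge1).
$$
Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$ and $L$. We use the Sobolev norms
$$
\|f\|_{\pm s}^2=\frac1{2\pi}\int(1+\omega^2)^{\pm s}|\hat f(\omega)|^2\,d\omega .
$$
For a measure $\sigma$ we write $\sigma(a)=\sigma(\{a\})$ and $\langle f,\sigma\rangle=\int f\,d\sigma$, so that $|\langle f,\sigma\rangle|\le\|f\|_s\|\sigma\|_{-s}$. We will often use $(1+\omega^2)^{-s}\le|\omega|^{-2p-1}$.

### Preliminary estimates

RESULT 4.1 (Titchmarsh [12]). If $f$ and $g$ are nonzero continuous functions whose supports are bounded on the left, then $\inf\operatorname{supp}(f*g)=\inf\operatorname{supp}f+\inf\operatorname{supp}g$.

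LEMMA 4.2. For finitely supported signed measures $\sigma$ on $[0,1]$, $\ \|K*\sigma\|\asymp\|\sigma\|_{-s}$.

*Proof.* For $\omega>0$, rotate the integral defining $\hat\psi(\omega)$ to the ray of argument $-\vartheta$, where $0<\vartheta<\min(\pi/2,\pi/(2\beta_3))$. After rescaling by $\omega$, dominated convergence shows that $\omega^\nu\hat\psi(\omega)$ tends to a positive multiple of $e^{-i\pi\nu/2}$. Also $i\omega\hat{\mathcal E}(\omega)\to1$. Thus $\hat K$ is bounded and $|\omega|^s|\hat K(\omega)|$ has a positive limit. This gives the upper bound.

If the lower bound fails, there are $\sigma_i$ with $\|\sigma_i\|_{-s}=1$ and $\|K*\sigma_i\|\to0$. Pass to a weak limit $\sigma$ in $H^{-s}$. It is supported in $[0,1]$, and $K*\sigma=0$ on $(-\infty,L)$. Since $L>1$, Result 4.1 applied to $K$ and to mollifications of $\sigma$ gives $\sigma=0$.

Choose $\zeta\in C_c^\infty(-1,L)$ equal to one near $[0,1]$. The convolution of $\psi$ with $e^{-\alpha_it}$ solves $y'=\psi-\alpha_iy$. Hence $K$ is smooth on $(0,\infty)$, with all derivatives square integrable away from zero. For $t\ge L$,
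$$
(K*\sigma_i)(t)=\langle\zeta K(t-\cdot),\sigma_i\rangle\to0,
$$
and the left side is dominated by $\|\zeta K(t-\cdot)\|_s\in L^2(L,\infty)$. So $K*\sigma_i\to0$ in $L^2(\mathbb R)$.

By the asymptotics of $\hat K$, the part of $\|\sigma_i\|_{-s}^2$ from $|\omega|>\Omega$ tends to zero for a fixed large $\Omega$. So does the remaining part, because $\hat\sigma_i(\omega)=\langle\zeta e^{-i\omega\,\cdot},\sigma_i\rangle\to0$ boundedly on $[-\Omega,\Omega]$. This is a contradiction. $\square$

For a bounded interval $I$, possibly a point, let $\chi_{I,t}$ be the indicator of the $3t/4$-neighborhood of $I$, convolved with a fixed nonnegative mollifier scaled to $[-t/8,t/8]$. It equals one within distance $t/2$ of $I$ and is supported in the open $t$-neighborhood. For $t_0\le t_1$, let $\chi_{I,t_0,t_1}$ be the average of $\chi_{I,t}$ over those $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\le t_1$.

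LEMMA 4.3. Suppose $|I|\lesssim t_0\le t_1\lesssim1$. Let $Q$ be a monic polynomial of degree $j\le h$ whose roots are within $O(t_0)$ of $I$.

(i) $\|Q\chi_{I,t_0}\|_s\lesssim t_0^{\,j-p}$.

(ii) If $j=p$, then $\|Q\chi_{I,t_0,t_1}\|_s\lesssim\ell(t_1/t_0)^{-1/2}$.

(iii) If finitely many nonzero real functions $P_i\in C_c^\infty$ have supports of bounded overlap, then
$$
\sum_i\frac{\langle P_i,\sigma\rangle^2}{\|P_i\|_s^2}\lesssim\|\sigma\|_{-s}^2 .
$$

*Proof.* For $t_0\le t\le t_1$ and any fixed $N$, integration by parts gives
$$
|\widehat{Q\chi_{I,t}}(\omega)|\lesssim t^{j+1}(1+t|\omega|)^{-N}.
$$
This proves (i). If $j=p$, it bounds the $H^s$ inner product of the terms at scales $t\le t'$ by $C(t/t')^{p+1}$. The squared norm of their sum is therefore at most a constant times their number, which proves (ii).

For (iii), use the equivalent norm given by the $L^2$ norms of derivatives and, for noninteger $s$, the Slobodeckij double integral. At any point or pair of points, boundedly many $P_i$ contribute. Hence $\|\sum c_iP_i\|_s^2\lesssim\sum c_i^2\|P_i\|_s^2$. Take $c_i=\langle P_i,\sigma\rangle/\|P_i\|_s^2$ and pair with $\sigma$. $\square$

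The divided difference on a finite set $F$ is the signed measure
$$
\Delta_F=\sum_{a\in F}\frac{\delta_a}{\prod_{a'\in F\setminus\{a\}}(a-a')}.
$$
It annihilates polynomials of degree less than $|F|-1$, and has value one on monic polynomials of degree $|F|-1$.

LEMMA 4.4. Let $|F|=h+2$ and $w=\operatorname{diam}F$. If $p$ is not an integer, then $\|\Delta_F\|_{-s}\lesssim w^{p-h-1}$. If $p$ is an integer, then
$$
\|\Delta_F\|_{-s}\lesssim w^{-1}\ell(w/w')^{1/2},
$$
where $w'$ is the smaller of the two diameters obtained by deleting an endpoint of $F$.

*Proof.* A divided difference of order $j$ has Fourier transform bounded by $|\omega|^j/j!$. Together with the recurrence for divided differences, this gives
$$
|\hat\Delta_F(\omega)|\lesssim\min(|\omega|^{h+1},|\omega|^h/w).
$$
For integer $p$ we have $h\ge1$, and a second use of the recurrence gives $|\hat\Delta_F(\omega)|\lesssim|\omega|^{h-1}/(ww')$. Square these bounds and integrate against $|\omega|^{-2p-1}$, splitting at $1/w$ and, in the integer case, at $1/w'$. $\square$

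### The lower bound

Define $\gamma(d)>0$ by
$$
\gamma(d)^2=\int(1+\omega^2)^{-s}\min(1,d^2\omega^2)^2\,d\omega .
$$
This will bound the error of merging a symmetric group of pulses of width $O(d)$.

LEMMA 4.5. Let $\nu\ge1/2$ and fix $0<b\le1/4$. For small $d$ and $d/2\le|z|\le b$, there is $\varphi\in C_c^\infty(-b,b)$ with
$$
\varphi(z)=0,\qquad \varphi(x)=1-x/z\quad\text{for }|x|\le2d,
$$
such that $\gamma(d)\|\varphi\|_s\to0$ as $d\to0$, uniformly in $z$.

*Proof.* The function $(1-x/z)\chi_{\{0\},b}$ has norm at most $C_b/|z|$. If $p>1$, then $\omega^2(1+\omega^2)^{-s}$ is integrable, and dominated convergence gives $\gamma(d)=o(d)$. So this function suffices.

If $p=1$, scaling gives $\gamma(d)\lesssim d$, and the same function suffices for $|z|\ge\sqrt d$. For $|z|<\sqrt d$, use $(1-x/z)\chi_{\{0\},\sqrt d,b}$. By Lemma 4.3(ii), its norm is $O(d^{-1}\ell(b/\sqrt d)^{-1/2})$. $\square$

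THEOREM 4.6. Let $\nu\ge1/2$, let $J$ be a positive integer and let $M\ge1$. There is a noise-free record of $2^J$ equal pulses with the following property. In any nested collection, let $m_j$ be the least size of a member with $R(\mathcal T)\le MR_{2^j}$, with $m_j=\infty$ if there is none. Then
$$
\frac1J\sum_{j=0}^{J-1}\frac{m_j}{2^j}>2-\frac2J. \tag{4.1}
$$

*Proof.* Put $d_{-1}=1$. We will choose $0<d_j\le d_{j-1}/100$ successively. Let
$$
V_0=\{1/2\},\qquad V_{j+1}=\{v\pm d_j:v\in V_j\},
$$
let $\mu_j$ be the uniform probability measure on $V_j$, and set $Y=K*\mu_J$.

We have $\mu_J=\mu_j*\pi_j$, where $\pi_j$ is a symmetric probability measure on $[-2d_j,2d_j]$. Since $|1-\hat\pi_j(\omega)|\le2\min(1,d_j^2\omega^2)$, Lemma 4.2 gives $R_{2^j}\lesssim\gamma(d_j)^2$. By the same lemma, any fitted measure $\eta$ with residual at most $MR_{2^j}$ satisfies
$$
\|\mu_J-\eta\|_{-s}\le C\sqrt M\,\gamma(d_j). \tag{4.2}
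$$
Choose $d_j$ so small that the functions of Lemma 4.5, with $d=d_j$ and $b=d_{j-1}/4$, satisfy $C\sqrt M\,\gamma(d_j)\|\varphi\|_s<2^{-j}$.

Give $v\in V_j$ the window $W_v=(v-d_{j-1}/4,\,v+d_{j-1}/4)$. Windows of the same level are disjoint. The windows of the two children of $v$ lie in $W_v$, at distance at least $3d_j/4$ from $v$.

We may assume that all $m_j$ are finite. Let $U_j$ be the corresponding members. Since $R_{2^j}$ is nonincreasing in $j$, we have $U_0\subset\dots\subset U_{J-1}$.

We claim that, for $v\in V_j$, the set $U_j\cap W_v$ either has at least two points or is a single point within $d_j/2$ of $v$. Otherwise it is contained in $\{v+z\}$ for some $z$ allowed in Lemma 4.5. The function $\varphi(\cdot-v)$ then vanishes on $U_j$. The part of $\mu_J$ in $W_v$ has mass $2^{-j}$ and barycenter $v$, and lies within $2d_j$ of $v$. So the fit $\eta$ on $U_j$ satisfies
$$
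\langle\varphi(\cdot-v),\mu_J-\eta\rangle=2^{-j}.
$$
This contradicts (4.2) and the choice of $d_j$, and proves the claim.

Let $c_j$ count the windows of level $j$ containing just one point of $U_j$. Such a point lies in no window of a deeper level. All these points, over all levels, are therefore distinct, and nesting gives
$$
m_j\ge 2\cdot2^j-c_j+\sum_{i<j}c_i .
$$
With $Z_j=2^{-j}\sum_{i<j}c_i$, this reads $m_j/2^j\ge2+2Z_j-2Z_{j+1}$. Now $Z_0=0$, and $Z_J<1$ because $c_i\le2^i$. Summing over $j$ gives (4.1). $\square$

The proof does not use the sign of $\eta$, so allowing negative masses on the nested sets does not help. Since (4.1) is an average, it also holds for the expected sizes in a randomized collection.

### The upper bound

We must show that a set with more than $\kappa k$ points has a point that is cheap to delete. In the next lemma, $\tau_i$ is a direction in which mass can be rearranged, and $P_i$ is a test function that bounds the mass involved.

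LEMMA 4.7. Let $S,B\subset[0,1]$ be finite, with $q=|S|-\kappa|B|>0$. There are at least $q/(h+1)$ pairs $(\tau_i,P_i)$, with $\tau_i$ a signed measure on $S$ and $P_i\in C_c^\infty$, such that the $P_i$ have disjoint supports, are nonnegative on $S$, vanish on $B$, and satisfy
$$
0<\|\tau_i\|_{-s}\|P_i\|_s\lesssim\sum_{a\in S}|\tau_i(a)|P_i(a). \tag{4.3}
$$

*Proof.* **Step 1. (Clusters).** Adjoin to $S$ the auxiliary points $3,4,\dots,h+4$. We may let $\tau_i$ charge these points. Indeed, multiplication by a fixed smooth cutoff removes them, preserves the masses on $S$, and is bounded on $H^{-s}$.

Split the enlarged set at a largest gap between consecutive points, and repeat in each part until singletons remain. Call the sets in the resulting binary tree *clusters*. The set $S$ is a child of the root.

For a cluster $A\subset S$, let $\bar A$ be its convex hull and $g(A)$ its largest gap, with $g(A)=0$ for a singleton. Let $r(A)$ be the gap at which its parent was split. Then $g(A)\le r(A)\le3$. Put
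$$
\rho(A)=\begin{cases}r(A)/3,&|A|\le\lceil p\rceil,\\ \sqrt{g(A)r(A)}/3,&|A|>\lceil p\rceil,\end{cases}
\qquad
N(A)=\{x:\operatorname{dist}(x,\bar A)<\rho(A)\}.
$$
Since $g(A)/3\le\rho(A)\le r(A)/3$, nested clusters have nested neighborhoods and disjoint clusters have disjoint neighborhoods. In particular, $N(A)\cap S=A$.

**Step 2. (Counting).** Call the maximal clusters in $S$ with at most $h+1$ points *blocks*. They partition $S$. For a block $A$, write $r=r(A)$, let $E$ be its parent and let $D$ be its sibling. Then $|E|\ge h+2$, and all gaps in $E$ are at most $r$.

Call $A$ *exceptional* if $p$ is an integer, $|A|=1$ and $\operatorname{diam}D<r/100$. In that case $|D|\ge p+1\ge2$. Also $E\subset S$, because the auxiliary cluster has diameter at least one. Define
$$
U(A)=\begin{cases}N(E)\setminus N(D),&A\text{ exceptional},\\ N(A),&\text{otherwise.}\end{cases}
$$
In both cases $U(A)\cap S=A$.

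These sets are disjoint. To see this, let $A^*$ be $E$ for an exceptional block and $A$ otherwise, so that $U(A)\subset N(A^*)$. For distinct blocks $A_1,A_2$, the assertion is clear if $A_1^*$ and $A_2^*$ are disjoint. If instead $A_2^*\subset A_1^*$, then $A_1$ is exceptional and $A_2^*$ lies in its sibling $D$. Thus $U(A_2)\subset N(D)$, which misses $U(A_1)$.

Put $B_A=B\cap U(A)$. Then $\sum_A(|A|-\kappa|B_A|)\ge q$, so at least $q/(h+1)$ blocks have $|A|>\kappa|B_A|$. Each of them satisfies
$$
|A|>2|B_A|,
$$
because for $\kappa=1$ we have $h=0$ and all blocks are singletons. For each such block we construct $P$ supported in $U(A)$, and take $\tau=\Delta_F$ for a suitable $F$.

**Step 3. (Ordinary blocks).** Suppose that $A$ is not exceptional. The polynomial
$$
Q(x)=(x-\min A)^{|A|-1-2|B_A|}\prod_{b\in B_A}(x-b)^2
$$
is monic of degree $|A|-1$, is nonnegative on $A$ and vanishes on $B_A$. Hence
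$$
\Sigma:=\sum_{a\in A}|\Delta_A(a)|Q(a)\ge1 .
$$
Form $F$ by adding to $A$ the $h+2-|A|$ nearest points of $D$. If $p$ is an integer, $|A|=1$, and the added points span less than $r/100$, make one change: replace the farthest of them by the first point of $D$ at distance at least $r/100$ from the nearest. This point exists because $A$ is not exceptional. In all cases $\operatorname{diam}F\asymp r$, so
$$
\sum_{a\in A}|\Delta_F(a)|Q(a)\gtrsim r^{|A|-h-2}\,\Sigma. \tag{4.4}
$$

First let $|A|\le\lceil p\rceil$, which covers every block when $p$ is not an integer. If $p$ is an integer, then $w'\ge r/100$ in Lemma 4.4: either $F$ has at least two points in each of $A$ and $D$, or $A$ is a singleton and the points from $D$ span at least $r/100$. Thus, for every $p$, $\|\Delta_F\|_{-s}\lesssim r^{p-h-1}$. Take $P=Q\chi_{\bar A,r/3}$. Lemma 4.3(i) gives $\|P\|_s\lesssim r^{|A|-1-p}$, and (4.4) gives (4.3).

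Next let $p$ be an integer and $|A|=p+1$. Write $g=g(A)$ and $\rho=\rho(A)$. Let $u$ be the largest of $g/3$ and the distances from points of $B_A$ to $\bar A$. Then $u\le\rho$, and we take $P=Q\chi_{\bar A,u,\rho}$. Since $w'\ge g$, Lemmas 4.3(ii) and 4.4 give
$$
\|\Delta_F\|_{-s}\|P\|_s\lesssim\frac1r\left(\frac{\ell(r/g)}{\ell(\rho/u)}\right)^{1/2}\lesssim\frac{u}{rg}.
$$
Here we used $r/g=(\rho/u)^2(3u/g)^2$, together with $\ell(xy)\le\ell(x)\ell(y)$, $\ell(x^2)\le2\ell(x)$ and $\ell(x)\le x$.

By (4.4), it remains to check that $\Sigma\gtrsim u/g$. This is clear if $u=g/3$. Otherwise some $b\in B_A$ is at distance $u$ from $\bar A$. Replace one factor $x-b$ of $Q$ by $x-\min A$. The result $\tilde Q$ is monic of degree $p$, and $Q\ge(u/(pg))|\tilde Q|$ on $A$ because $\operatorname{diam}A\le pg$. Since $\langle\tilde Q,\Delta_A\rangle=1$, we obtain $\Sigma\ge u/(pg)$.

**Step 4. (Exceptional blocks).** Now $A=\{a\}$ and $B_A$ is empty. Put $d=\operatorname{diam}D$ and $r_+=r(E)\ge r$. Fix $x_0\in D$ and define
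$$
P(x)=\pm(x-x_0)^p\left(\chi_{\bar E,\;r/3,\;\sqrt{rr_+}/3}(x)-\chi_{\bar D,\;\sqrt{dr},\;r/6}(x)\right).
$$
Both cutoffs are supported in $N(E)$. Both equal one on $N(D)$, since $\rho(D)\le\sqrt{dr}/3$. Hence $P$ is supported in $U(A)$. At $a$ the first cutoff is one and the second is zero, so we may choose the sign to make $P(a)\ge r^p$. By Lemma 4.3(ii),
$$
\|P\|_s\lesssim\min\{\ell(r/d),\ell(r_+/r)\}^{-1/2}. \tag{4.5}
$$

There are two choices of $F$. The first consists of $a$ and $p+1$ points of $D$, including both endpoints of $D$. Then $\operatorname{diam}F\asymp r$, $w'\ge d$ and $|\Delta_F(a)|\gtrsim r^{-p-1}$. Lemma 4.4 gives
$$
\|\Delta_F\|_{-s}\lesssim|\Delta_F(a)|\,r^p\,\ell(r/d)^{1/2}.
$$
The second consists of $a$, any $p$ points of $D$, and the point of the sibling of $E$ nearest to $E$. Then $\operatorname{diam}F\asymp r_+$, $w'\ge r$ and $|\Delta_F(a)|\gtrsim r^{-p}r_+^{-1}$. Lemma 4.4 gives
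$$
\|\Delta_F\|_{-s}\lesssim|\Delta_F(a)|\,r^p\,\ell(r_+/r)^{1/2}.
$$
Use the choice with the smaller logarithm. Together with (4.5), it yields (4.3). $\square$

LEMMA 4.8. Let $\mathcal F\subset\mathcal T$ be finite subsets of $[0,1]$, and suppose $q=|\mathcal T|-3|\mathcal F|-\kappa k>0$. Then some $a\in\mathcal T\setminus\mathcal F$ satisfies
$$
R(\mathcal T\setminus\{a\})+R_k\le(1+C/q)\,(R(\mathcal T)+R_k).
$$

*Proof.* Let $\mu$ be the best fit on $\mathcal T$, and let $\eta$ be a best fit with at most $k$ pulses. By Lemma 4.2 and the triangle inequality,
$$
\|\mu-\eta\|_{-s}^2\lesssim R(\mathcal T)+R_k. \tag{4.6}
$$
Put $S=\mathcal T\setminus\mathcal F$ and $B=\mathcal F\cup\operatorname{supp}\eta$, so that $|S|-\kappa|B|\ge q$. We may assume that $\mu$ is positive at every point of $S$, since otherwise a deletion costs nothing.

By Lemmas 4.7 and 4.3(iii), one of the pairs $(\tau,P)$ satisfies
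$$
\sum_{a\in S}\mu(a)P(a)=\langle P,\mu-\eta\rangle\lesssim q^{-1/2}\|P\|_s\|\mu-\eta\|_{-s}.
$$
Multiply $\tau$ by a nonzero real number so that $|\tau|\le\mu$ on $S$ and $\tau(a)=\mu(a)$ for some $a\in S$. Then (4.3) gives $\|\tau\|_{-s}\lesssim q^{-1/2}\|\mu-\eta\|_{-s}$.

The measure $\mu-\tau$ is nonnegative and omits $a$. Since the constraints on $S$ are inactive at $\mu$, the residual $Y-K*\mu$ is orthogonal to $K*\tau$. Therefore
$$
R(\mathcal T\setminus\{a\})\le R(\mathcal T)+\|K*\tau\|^2. \tag{4.7}
$$
Lemma 4.2 and (4.6) complete the proof. $\square$

THEOREM 4.9. Let $0<\varepsilon\le1$. For every record $Y$ and every $n$, there are nested sets $\mathcal T_1\subset\dots\subset\mathcal T_N$ with $|\mathcal T_m|=m$ such that
$$
R(\mathcal T_{\lfloor(\kappa+\varepsilon)k\rfloor})\le(2/\varepsilon)^C R_k\qquad(1\le k\le n).
$$

*Proof.* We delete points greedily, while protecting optimal sets that are much smaller than the current set. Let $\mathcal B_i$ attain $R_{2^i}$, and put
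$$
\xi=\varepsilon/36,\qquad \mathcal F_m=\bigcup_{i\ge0:\ 2^i\le\xi m}\mathcal B_i,\qquad N=\lceil2n/\xi\rceil .
$$
Then $|\mathcal F_m|\le2\xi m$. Let $\mathcal T_N$ be any $N$-point subset of $[0,1]$ containing $\mathcal F_N$. Obtain $\mathcal T_{m-1}$ by deleting the point of $\mathcal T_m\setminus\mathcal F_m$ that leaves the smallest residual. Inductively, $\mathcal F_m\subset\mathcal T_m$.

Fix $k\le n$, and put $m_0=\lfloor(\kappa+\varepsilon)k\rfloor$ and $m_1=\lceil2k/\xi\rceil$. The set $\mathcal T_{m_1}$ contains a $\mathcal B_i$ with $2^i\ge k$, so $R(\mathcal T_{m_1})\le R_k$.

For $m>m_0$ we have $m-\kappa k>\varepsilon m/3=12\xi m$. Lemma 4.8 therefore applies with $q\ge(m-\kappa k)/2$, and
$$
R(\mathcal T_{m_0})+R_k\le2R_k\exp\left(2C\sum_{m=m_0+1}^{m_1}\frac1{m-\kappa k}\right).
$$
The first denominator is at least $\max(1,\varepsilon k)$, and $m_1\le73k/\varepsilon$. So the sum is at most $1+\log(73/\varepsilon^2)$. $\square$

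THEOREM 4.10. The overhead equals $1$ if $\beta_1\beta_3<1/2$, and equals $2$ if $\beta_1\beta_3\ge1/2$.

*Proof.* Theorem 4.9 bounds the overhead above by $\kappa$. A noise-free record of one pulse shows that it is at least $1$. If $\nu\ge1/2$, Theorem 4.6 with $J$ large shows that no $c<2$ is attainable. $\square$

## 5. Application to pulse detection.

The prior in [1] charges one unit for each pulse. With the masses optimized, the corresponding criterion is
$$
H_\lambda(\mathcal T)=R(\mathcal T)/\lambda+|\mathcal T|,
$$
where $\lambda>0$ is proportional to the assumed noise variance.

COROLLARY 5.1. Let $\nu\ge1/2$ and $\varepsilon>0$. There is a record such that every nested collection $\mathbb T$ satisfies, for some $\lambda>0$,
$$
\min_{\mathcal T\in\mathbb T}H_\lambda(\mathcal T)\ge(2-\varepsilon)\min_{\mathcal T}H_\lambda(\mathcal T).
$$

*Proof.* Use Theorem 4.6 with $\sqrt M=2^{J+1}$. Choose $j<J$ with $m_j>(2-2/J)k$, where $k=2^j$. By Lemma 4.2, $R_k>0$. For $\lambda=\sqrt M R_k$, the unrestricted minimum is at most $k+M^{-1/2}$. Each member of $\mathbb T$ has either $|\mathcal T|>(2-2/J)k$ or $R(\mathcal T)/\lambda>\sqrt M>2k$. Take $J$ large. $\square$

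The lower bound persists under sampling.

COROLLARY 5.2. For $\nu\ge1/2$ and given $J$ and $M$, Theorem 4.6 also holds when residuals are sums of squares over a sufficiently fine uniform grid in $[0,L]$.

*Proof.* Use the record constructed for $2M$, and normalize the sums as Riemann sums. The total masses of the best fits are bounded uniformly in $\mathcal T$ and in the grid, as in Section 3.1. Since $K$ is uniformly continuous, the sampled residuals converge to $R(\mathcal T)$ uniformly in $\mathcal T$. The numbers $R_{2^j}$, $j<J$, are positive. Thus, on a fine grid, a set within the factor $M$ of the sampled optimum satisfies $R(\mathcal T)\le2MR_{2^j}$. $\square$

Theorem 4.9 needs optimal sets as input. An automatic alternative, again for a continuous record, is *backward elimination*. Start from $\mathcal T_n=G=\{1/n,2/n,\dots,1\}$, and repeatedly delete the point that leaves the smallest residual. This takes $O(n^2)$ nonnegative least squares fits and uses neither $k$ nor $\varepsilon$.

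THEOREM 5.3. For every record, every $0<\varepsilon\le1$ and every $k\ge1$ with $(\kappa+\varepsilon)k\le n$, backward elimination satisfies
$$
R(\mathcal T_{\lfloor(\kappa+\varepsilon)k\rfloor})\le\left(\frac{2(1+\log n)}{\varepsilon}\right)^{C}(R(G)+R_k).
$$
Here $R(G)+R_k$ is at most twice the residual of the best $k$-point subset of $G$.

*Proof.* Put $W=k\ell(n)$. We first show that, for a large constant $C_0$ and $m\ge C_0W$,
$$
R(\mathcal T_{m-1})+R_k\le(1+CW/m^2)(R(\mathcal T_m)+R_k). \tag{5.1}
$$
Let $\mu$ be the fit on $\mathcal T_m$. As before, we may assume that all its masses are positive. Let $\eta$ attain $R_k$, and let $B\subset[0,1]$ be a $k$-point set containing its support.

Take the Whitney partition of $\mathbb R\setminus B$ into maximal dyadic intervals $I$ with $\operatorname{dist}(I,B)\ge|I|$. Every point of $I$ is within $4|I|$ of $B$. There are therefore $O(k)$ intervals of each length, and their $|I|/2$-neighborhoods miss $B$ and have bounded overlap. Applying Lemma 4.3(i) and (iii) to the functions $\chi_{I,|I|/2}$ gives
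$$
\sum_I\mu(I)^2|I|^{2p}\lesssim\|\mu-\eta\|_{-s}^2. \tag{5.2}
$$

At most $2k$ grid points are closer than $1/n$ to $B$. The others lie in intervals of length between $1/(4n)$ and $1$, of which there are $O(W)$. Among these, keep the intervals for which $m_I=|\mathcal T_m\cap I|$ is at least $h+2$. If $C_0$ is large, they contain at least $m/2$ points, so $\sum m_I^2\gtrsim m^2/W$.

In each kept interval, take the divided difference on the $h+2$ points of smallest mass. Scale it to a measure $\tau_I$ with $|\tau_I|\le\mu$ and $\tau_I(a)=\mu(a)$ at one of these points. Its total variation is $O(\mu(I)/m_I)$, and it annihilates polynomials of degree at most $h$. Hence
$$
|\hat\tau_I(\omega)|\lesssim\frac{\mu(I)}{m_I}\min(1,|\omega||I|)^{h+1}.
$$
Since $0<p<h+1$, it follows that $\|\tau_I\|_{-s}\lesssim\mu(I)|I|^p/m_I$. By (5.2), some kept interval has $\|\tau_I\|_{-s}^2\lesssim(W/m^2)\|\mu-\eta\|_{-s}^2$. Now (4.6), (4.7) and Lemma 4.2 give (5.1).

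The product of the factors in (5.1) over $m\ge C_0W$ is bounded. For $(\kappa+\varepsilon)k<m<C_0W$, use Lemma 4.8 with $\mathcal F$ empty. The sum of $1/(m-\kappa k)$ over this range is at most $1+\log(C_0\ell(n)/\varepsilon)$, and the theorem follows. $\square$

## 6. Summary.

Restricting pulse detection to one nested collection has an exact worst-case cost. For fixed waveform and kinetics, a continuous record and nonnegative least squares masses, matching every best fit up to a constant factor requires an overhead of two in the pulse count when $\beta_1\beta_3\ge1/2$, and of one otherwise. No replacement for selective smoothing can lower these values while its output remains nested. Backward elimination approaches them with a polylogarithmic loss in the residual relative to the best grid fit.

The lower bound uses pulses clustered on widely separated time scales, so it does not measure the overcounting on a typical clinical record. We have not treated fits that re-estimate the kinetic parameters for each set, nor decided whether the overhead is itself attainable.
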